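# Exact Conditions for the Convergence of an Empirical Error Criterion for Multivariate Kernel Density Estimation

Claude

*Autonomous unpublished manuscript*

Wegman's empirical error criterion averages the weighted squared error of a density estimator over the sample points. For kernel estimators of bounded, uniformly continuous densities, with a bounded weight, Marron (*J. Multivariate Anal.* **19** 1–13) showed that its ratio to the mean integrated square error (MISE) tends to 1 in probability. Marron and Härdle (*J. Multivariate Anal.* **20** 91–113) obtained almost sure convergence, uniformly over a narrower range of bandwidths. Here unbounded densities and bandwidth matrices are treated. Under integrability assumptions, for bandwidths which tend to zero but not too quickly, a Lindeberg condition on the bias is necessary and sufficient for convergence in probability. An exact condition for uniform convergence in probability is also found, when the weight is bounded, the kernel is bounded and regular, the density is in $L^3$, and $n\,\mathrm{MISE}$ exceeds a power of $\log n$. If the weight is also bounded away from zero and the Fourier transform of the kernel satisfies $1-\tilde K(t)\asymp\min(1,|t|^k)$, convergence is almost sure and uniform over all $h\ge h_n$, where $nh_n^d\to\infty$, for every density in $L^{3+4k/d}(\mathbb R^d)$. This exponent cannot be lowered.

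AMS Subject Classifications: Primary 62G07; Secondary 62G20, 60F15.

Key words and Phrases: Kernel estimator, average square error, bandwidth matrix, unbounded density, U-statistic.

## 1. Introduction

Let $X,X_1,X_2,\dots$ be independent random vectors with density $f$ on $\mathbb R^d$, and let $\hat f$ be an estimator of $f$ based on $X_1,\dots,X_n$. For a weight $w\ge0$, the mean integrated square error is

$$\mathrm{MISE}=E\int[\hat f(x)-f(x)]^2w(x)f(x)\,dx .$$

Wegman [11] compared estimators by means of its sample analogue

$$\widehat{\mathrm{MISE}}=n^{-1}\sum_{j=1}^n[\hat f(X_j)-f(X_j)]^2w(X_j),$$

now often called the average square error. The substitution is justified when

$$\widehat{\mathrm{MISE}}/\mathrm{MISE}\to1. \tag{1.1}$$

Hall [4] proved (1.1), in probability, for $d=1$. Marron [7] proved it in every dimension for kernel estimators whose bandwidth satisfies $h\to0$ and $nh^d\to\infty$, with $f$ bounded and uniformly continuous and $w$ bounded.

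The closest later result is due to Marron and Härdle [8], who treat a general class of delta sequence estimators. For a bounded kernel, density and weight, it gives (1.1) almost surely, uniformly over polynomially many bandwidths with $n^{\delta-1}\le h^d\le n^{-\delta}$. Hölder continuity allows passage to intervals of bandwidths. Versions for dependent data were given by Vieu [10] and by Kim and Cox [6].

These results provide sufficient conditions. The present paper determines where (1.1) stops being true.

Theorem 1 gives necessary and sufficient conditions along a sequence of bandwidth matrices tending to zero. It requires no continuity, and it allows unbounded densities and the weight $w=1/f$, which is excluded in [7].

Theorem 2 concerns bounded weights and kernels and $f\in L^3$. It gives an exact condition for uniform convergence in probability, and sufficient conditions for almost sure convergence. The lower limit $n^{\delta-1}$ of [8] is replaced by $nh^d\to\infty$, with no logarithmic factor, and the upper limit $n^{-\delta}$ by a negative power of $\log n$.

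Theorem 3 removes the upper limit on $h$, for the usual kernels of order $k$ and weights bounded above and below. It also shows that the boundedness of $f$ can then be replaced by $f\in L^p$ exactly when $p\ge3+4k/d$. For the normal or Epanechnikov kernel on the line, the critical exponent is $11$.

The proofs use degenerate U-statistics, as Hall [5] did for the integrated square error, and a moment inequality of Giné, Latała and Zinn [2]. The main new step is the expansion (5.1). It shows that, simultaneously for all the bandwidths considered, the only obstruction to (1.1) is a single sum over the observations at which $f^2w$ is very large.

## 2. Assumptions and Statement of Theorems

All functions are Borel and finite valued. The letters $c,C$ denote positive constants which do not depend on $n$ or on the bandwidth. For an invertible $d\times d$ matrix $H$, let $\|H\|$ be its operator norm, let $\Delta=|\det H|$, and write $G_H(x)=\Delta^{-1}G(H^{-1}x)$ for any function $G$. The estimator and its bias are

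$$\hat f(x)=n^{-1}\sum_{i=1}^nK_H(x-X_i),\qquad b=K_H*f-f .$$

A scalar bandwidth corresponds to $H=hI$ and $\Delta=h^d$. The following assumptions are in force throughout.

(K.1) $K\in L^1\cap L^2$ and $\int K=1$.

(w.1) $w\ge0$ and $\int wf^2>0$.

(f.1) For some $s\ge0$, $f\in L^{2+s}$ and $wf\le C(1+f^s)$.

Assumption (f.1) covers bounded $w$ with $f\in L^3$, and $w=1/f$ with $f\in L^2$. For $w\equiv1$ and for $w=1/f$ it says only that $\int f^2\,wf<\infty$.

Put $Z=b(X)^2w(X)$. The relevant Lindeberg condition is

$$E[Z;\,Z>\varepsilon n\,\mathrm{MISE}]=o(\mathrm{MISE})\qquad\text{for every }\varepsilon>0. \tag{2.1}$$

**Theorem 1.** *Assume* (K.1), (w.1) *and* (f.1), *and let $H=H_n$ satisfy $\|H\|\to0$.*

(a) *Suppose $K(0)\ne0$ and $Ew(X)<\infty$. Then* (1.1) *holds in probability if and only if $n\Delta\to\infty$ and* (2.1) *holds.*

(b) *Suppose instead that $n^2\Delta\to\infty$ and $K(0)^2\sum_{j\le n}w(X_j)=o_p(n^2\Delta)$. Then* (1.1) *holds in probability if and only if* (2.1) *holds.*

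When $f$ and $w$ are bounded, so is $Z$, while $n\,\mathrm{MISE}\to\infty$ by (3.2) below. Thus (2.1) is automatic. This recovers Theorem 1 of [7], with the integral of $K$ understood in the Lebesgue sense, without continuity of $f$ and without boundedness or decay of $K$.

For an example with $w=1/f$, let $f$ be positive and in the Sobolev space $W^{2,2}$. Let $K\in L^2$ be an even probability density with finite second moments, and let $H=hI$. By Plancherel's theorem, $h^{-2}b$ has a nonzero limit in $L^2$. The indicator of $\{b^2>\varepsilon fn\,\mathrm{MISE}\}$ tends to zero locally in measure, so the left side of (2.1) is $o(h^4)$, and (2.1) holds. If $f$ is normal, then $Ew(X)^r<\infty$ for all $r\in(0,1)$, so $\sum w(X_j)=O_p(n^{1/r})$. Part (b) then gives (1.1) whenever $h\to0$ and $h^d\ge n^{\delta-1}$ for some $\delta>0$.

The uniform results use the following further assumptions.

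(K.2) $K$ is bounded.

(K.3) For some $\alpha\in(0,1]$ and every $\eta\in(0,\frac12]$ there is a function $\Omega_\eta$ with $\int\Omega_\eta\le C\eta^\alpha$ such that $|K(Ax)-K(x)|\le\Omega_\eta(x)$ for all $x$ and all matrices $A$ with $\|A-I\|\le\eta$.

(w.2) $w$ is bounded.

(f.2) $f\in L^3$.

Assumption (K.3) holds for the normal kernel, for compactly supported Hölder continuous kernels, and for the uniform kernel on a convex body.

Let $\mathcal H_n$ be nonempty sets of invertible matrices, and define

$$m_n=\inf_{H\in\mathcal H_n}n\,\mathrm{MISE}(H),\qquad D_n=\sup_{H\in\mathcal H_n}\left|\frac{\widehat{\mathrm{MISE}}(H)}{\mathrm{MISE}(H)}-1\right|,\qquad Y=f(X)^2w(X).$$

Outer probability is understood if $D_n$ is not measurable. The sets are required to satisfy two conditions.

(H.1) $\|H\|\le n$ on $\mathcal H_n$, and $\inf_{\mathcal H_n}n\Delta\to\infty$.

(H.2) $m_n/(\log n)^{24}\to\infty$, and $n\,\mathrm{MISE}(H)\ge c/\Delta$ on $\mathcal H_n$ for large $n$.

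By (3.2), condition (H.2) holds whenever $\|H\|\to0$ and $\Delta(\log n)^{24}\to0$ uniformly on $\mathcal H_n$. The power $24$ is not claimed to be the best.

**Theorem 2.** *Assume* (K.1), (K.2), (w.1), (w.2), (f.2), (H.1) *and* (H.2). *Suppose either that* (K.3) *holds or that $\#\mathcal H_n=O(n^C)$.*

(a) *$D_n\to0$ in probability if and only if*

$$nE[Y;\,Y>\varepsilon m_n]=o(m_n)\qquad\text{for every }\varepsilon>0. \tag{2.2}$$

(b) *$D_n\to0$ almost surely in each of the following cases:*

- (i) *$Y$ is bounded;*
- (ii) *$m_n\ge cn^\gamma$ and $EY^{1/\gamma}<\infty$ for some $\gamma\in(0,1]$;*
- (iii) *$\log m_n/\log n$ has a limit in $(0,1)$.*

Case (i) already contains the result of [8] quoted above. Case (iii) shows that nothing beyond $f\in L^3$ is needed when the smallest MISE over $\mathcal H_n$ is $n^{-r+o(1)}$ with $0<r<1$.

For the last theorem, let $\tilde K(t)=\int e^{it\cdot x}K(x)\,dx$.

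(K.4) $K$ is even and, for some $k>0$, $\;c\min(1,|t|^k)\le1-\tilde K(t)\le C\min(1,|t|^k)$ for all $t$.

Every even probability density $K$ with finite second moments satisfies (K.4) with $k=2$, and then $2K-K*K$ satisfies it with $k=4$.

**Theorem 3.** *Assume* (K.1)–(K.4), *and let $w$ lie between two positive constants.*

(a) *Let $\mathcal H_n=\{H:\|H\|\le n,\ \Delta\ge a_n\}$, where $0<a_n\le1$ and $na_n\to\infty$. If $f\in L^{3+4k/d}$, then $D_n\to0$ almost surely.*

(b) *For every $p\in[1,3+4k/d)$ there is an infinitely differentiable density $f\in L^p\cap L^3$ for which* (1.1) *fails, even in probability, at $H=n^{-1/(d+2k)}I$.*

When $K(0)\ne0$, Theorem 1(a) shows that $na_n\to\infty$ is necessary in (a). All scalar bandwidths $h>n$ may be added to $\mathcal H_n$. For these $\sup|\hat f|\le Cn^{-d}$, so by the strong law both criteria tend to $EY$ uniformly.

## 3. Proof of Theorem 1

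Write $v=wf$, $M=\mathrm{MISE}$ and $N=nM$. By (f.1) and Hölder's inequality,

$$\int|g|^rv\le C\big(\|g\|_r^r+\|g\|_{r+s}^r\big),\qquad r=1,2.$$

If $G\in L^1$ and $0\le g\le f$, continuity of translation gives $G_H*g\to(\int G)g$ in $L^p$ for $1\le p\le2+s$. Therefore, as $\|H\|\to0$,

$$G_H*g\to\Big(\int G\Big)g\quad\text{in }L^1(v\,dx)\text{ and in }L^2(v\,dx). \tag{3.1}$$

Put $\kappa=\|K\|_2^2\int fv\in(0,\infty)$. Then $M=V+B$, where

$$V=\frac1{n\Delta}\int\big((K^2)_H*f\big)v-\frac1n\int(K_H*f)^2v=\frac{\kappa+o(1)}{n\Delta},\qquad B=\int b^2v=o(1). \tag{3.2}$$

The $o(1)$ terms depend only on $H$ and tend to zero with $\|H\|$.

For $a,a'\in\mathbb R^n$, let $\langle a,a'\rangle_e=n^{-1}\sum_ja_ja'_jw(X_j)$, with seminorm $\|\cdot\|_e$. A function is identified with the vector of its values at $X_1,\dots,X_n$. Define

$$L(x,y)=K_H(x-y)-K_H*f(x),\qquad\xi_j=n^{-1}\sum_{i\ne j}L(X_j,X_i),\qquad\sigma(x)=n^{-1}L(x,x).$$

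Then

$$\widehat{\mathrm{MISE}}=\|\xi+b+\sigma\|_e^2,\qquad E\|\xi\|_e^2=(1-n^{-1})V,\qquad E\|b\|_e^2=B. \tag{3.3}$$

The "leave one out" term $\xi$ is handled by the next result, which is proved in Section 4.

**Theorem 4.** *Assume* (K.1), (w.1), (f.1), *$\|H\|\to0$ and $n^2\Delta\to\infty$. If $\beta=\beta_n$ are nonrandom functions with $\int\beta^2v=O(M)$, then*

$$\|\xi+\beta\|_e^2=V+\|\beta\|_e^2+o_p(M).$$

The bias term is handled by a form of the classical criterion for relative stability (see Gnedenko and Kolmogorov [3]).

**Lemma 1.** *For each $n$ let $\zeta,\zeta_1,\dots,\zeta_n$ be independent, identically distributed and nonnegative, with $nE\zeta\le C$. Then $S_n=\sum_j(\zeta_j-E\zeta)\to0$ in probability if and only if $nE[\zeta;\zeta>\varepsilon]\to0$ for every $\varepsilon>0$.*

*Proof.* The sum of the terms $\zeta_j1\{\zeta_j\le\varepsilon\}$ has variance at most $C\varepsilon$. Under the stated condition the remaining sum tends to zero in $L^1$. This proves sufficiency.

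Conversely, suppose $S_n\to0$ in probability. Since $S_n\ge-C$, it follows that $Ee^{-S_n}\to1$. Since $E(1-e^{-\zeta})\le C/n$,

$$\log Ee^{-S_n}=nE(e^{-\zeta}-1+\zeta)+O(n^{-1}).$$

The function $e^{-x}-1+x$ is nonnegative, and it exceeds a positive multiple of $x$ on $(\varepsilon,\infty)$. The condition follows. ∎

Under the assumptions of part (b), (3.1) and (3.2) give

$$\|\sigma\|_e^2\le\frac{2K(0)^2}{n^3\Delta^2}\sum_jw(X_j)+\frac2{n^2}\|K_H*f\|_e^2=o_p\Big(\frac1{n\Delta}\Big)=o_p(M).$$

Also $\|\xi+b\|_e^2=O_p(M)$. Hence (3.3) and Theorem 4 yield

$$\widehat{\mathrm{MISE}}=M+\big(\|b\|_e^2-B\big)+o_p(M).$$

Lemma 1 with $\zeta=Z/N$ proves (b).

In part (a), if $n\Delta\to\infty$ then the assumptions of (b) hold by the law of large numbers. It remains to show that (1.1) fails if $n\Delta\to\lambda<\infty$ along a subsequence. On that subsequence $M\sim V\sim\kappa/(n\Delta)$. Let $\beta$ be the constant $K(0)/(n\Delta)$. Then

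$$\|b+\sigma-\beta\|_e^2=o_p(M),\qquad\|\beta\|_e^2=\beta^2\big(Ew(X)+o_p(1)\big).$$

If $\lambda=0$, then $\|\beta\|_e^2/M\to\infty$ in probability while $\|\xi\|_e^2=O_p(M)$, so the ratio in (1.1) tends to infinity. If $\lambda>0$, Theorem 4 shows that it tends in probability to $1+K(0)^2Ew(X)/(\lambda\kappa)>1$. This completes the proof. ∎

The leave one out criterion in Theorem 2 of [7] equals $\|\frac n{n-1}\xi+b\|_e^2$. The proof of (b) therefore shows that (2.1) is the exact condition for that criterion too, in the wider range $n^2\Delta\to\infty$.

## 4. Proof of Theorem 4

The following decomposition will be used both here and in Section 5. For a function $\phi$ of $q$ variables, let $U(\phi)=\sum\phi(X_{i_1},\dots,X_{i_q})$, summed over ordered $q$-tuples of distinct indices not exceeding $n$. Let $E_x$ denote integration of the variable $x$ against $f$, and let $\pi$ be the product of the operators $I-E_x$ over all the variables. Call $\phi$ canonical if $\pi\phi=\phi$. By orthogonality,

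$$EU(\pi\phi)^2\le q!\,n^qE\phi^2. \tag{4.1}$$

For the moment let $L$ be any bounded function with $E_yL(x,y)=0$, let $\xi$ be formed from $L$ as in Section 3, and let $w$ be bounded. Put

$$g(x,y)=w(x)L(x,y)^2,\qquad t(x,y,z)=w(x)L(x,y)L(x,z),\qquad u(x,y)=w(x)\beta(x)L(x,y),$$

and $g_1=E_yg$, $g_2=E_xg$, $t_0=E_xt$, $u_0=E_xu$. The functions $t_0$ and $u_0$ are canonical, $\pi t=t-t_0$, and $\pi u=u-u_0$. Expansion of the sums gives

$$n\big(\|\xi\|_e^2-E\|\xi\|_e^2\big)=\frac{n-1}{n^2}\big[U(\pi g_1)+U(\pi g_2)\big]+\frac{U(\pi g)}{n^2}+\frac{n-2}{n^2}U(t_0)+\frac{U(\pi t)}{n^2}, \tag{4.2}$$

$$n\langle\xi,\beta\rangle_e=\frac{n-1}nU(u_0)+\frac{U(\pi u)}n. \tag{4.3}$$

Suppose that $E_x|L|\le\Lambda$ and $E_y|L|\le\Lambda$ everywhere. By Schur's test, the operator $\psi\mapsto E_x[L(x,\cdot)\psi(x)]$ has norm at most $\Lambda$ on $L^2(f\,dx)$. Applying it to $wL(\cdot,z)$ and to $w\beta$ gives

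$$E_yt_0(y,z)^2\le C\Lambda^2E_xL(x,z)^2,\qquad Eu_0^2\le C\Lambda^2\int\beta^2v. \tag{4.4}$$

Now return to the setting of Theorem 4. Fix $\tau>0$, let $S=\{f\le\tau,\ w\le\tau\}$ and $K'=K1\{|K|\le\tau\}$, and form $\xi'$ from

$$L'(x,y)=1_S(x)\big[K'_H(x-y)1_S(y)-K'_H*(f1_S)(x)\big].$$

Since $L'$ vanishes for $x\notin S$, the preceding formulas apply to $L'$ with the bounded weight $w1_S$. With constants depending on $\tau$, one has $|L'|\le C/\Delta$ and $\Lambda\le C$. Hence $E_xL'^2$ and $E_yL'^2$ are at most $C/\Delta$. Together with (4.4), this gives

$$Eg_1^2+Eg_2^2+Et^2\le C\Delta^{-2},\quad Eg^2\le C\Delta^{-3},\quad Et_0^2\le C\Delta^{-1},\quad Eu_0^2\le CM,\quad Eu^2\le CM/\Delta.$$

By (3.2), $N\ge c/\Delta\to\infty$. So (4.1)–(4.3) imply

$$\operatorname{var}\big(n\|\xi'\|_e^2\big)\le\frac C{\Delta^2}\Big(\frac1n+\frac1{n^2\Delta}+\Delta\Big)=o(N^2),\qquad E\big(n\langle\xi',\beta\rangle_e\big)^2\le C\Big(N+\frac M\Delta\Big)=o(N^2). \tag{4.5}$$

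It remains to remove the truncation. At each point, $1_S(x)K'_H(x-y)1_S(y)$ equals either $K_H(x-y)$ or $0$. Bounding a variance by a second moment therefore gives

$$n\Delta\,E\|\xi-\xi'\|_e^2\le\int\big((K^2)_H*f\big)v-\int_S\big((K'^2)_H*(f1_S)\big)v .$$

By (3.1) the right side tends to $\rho_\tau=\kappa-\|K'\|_2^2\int_Sfv$, and $\rho_\tau\to0$ as $\tau\to\infty$. The Cauchy–Schwarz inequality and (3.3) now give

$$\limsup_nM^{-1}\Big(E\big|\|\xi\|_e^2-\|\xi'\|_e^2\big|+E|\langle\xi-\xi',\beta\rangle_e|\Big)\le C\rho_\tau^{1/2},$$

with $C$ independent of $\tau$. Combine this with (4.5) and let $\tau\to\infty$. The result is $\|\xi\|_e^2=V+o_p(M)$ and $\langle\xi,\beta\rangle_e=o_p(M)$, which proves Theorem 4. ∎

## 5. Proof of Theorem 2

Let $Y_j=f(X_j)^2w(X_j)$, and define

$$R_n(y)=\sum_{j=1}^nY_j1\{Y_j>y\}-nE[Y;Y>y],\qquad R_n=R_n(m_n^{3/4}).$$

Note that $R_n$ does not depend on $H$. It will be shown that there are constants $\varepsilon_n\to0$ such that, for large $n$ and with probability at least $1-n^{-2}$,

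$$\big|n\,\widehat{\mathrm{MISE}}(H)-N(H)-R_n\big|\le\varepsilon_n\big(N(H)+|R_n|\big)\quad\text{for all }H\in\mathcal H_n. \tag{5.1}$$

For a bounded function $\phi$ of $q\le3$ variables, put

$$|\phi|_*=\max_{J\subset\{1,\dots,q\}}n^{|J|/2}\sup\,(E_J\phi^2)^{1/2}.$$

Here $E_J$ integrates the variables in $J$, and the supremum is over the others. By Jensen's inequality, $|\pi\phi|_*\le2^q|\phi|_*$. The moment inequality to be used is

$$\big(E|U(\pi\phi)|^r\big)^{1/r}\le Cr^3|\phi|_*,\qquad r>2,$$

with an absolute constant $C$. It is obtained from Proposition 2.4 of [2] by bounding maxima by suprema and applying the decoupling inequality of [1] (see Section 2.5 of [2]). Symmetry of $\phi$ is not needed, because symmetrization leaves $U(\pi\phi)$ unchanged and does not increase $|\phi|_*$.

Take $r$ to be a large multiple of $\log n$ and apply Markov's inequality. For any polynomially large collection of functions $\phi$, with probability at least $1-n^{-3}$,

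$$|U(\pi\phi)|\le C(\log n)^3|\phi|_*\quad\text{for all of them.} \tag{5.2}$$

The argument for (5.1) takes place on the intersection of a fixed number of such events. Every $O$ and $o$ bound in it is nonrandom and uniform in $H$. By (H.2), $(\log n)^3N^{7/8}=o(N)$.

Suppose first that $\#\mathcal H_n=O(n^C)$. Young's and Hölder's inequalities give $V\le C/(n\Delta)$ and $B\le C\|f\|_3^3$. Together with (H.1) and (H.2), this shows that $1\le N\le Cn$ and $\Delta^{-1}\le CN$ for large $n$. Moreover,

$$|K_H|*f\le\|K_H\|_{3/2}\|f\|_3\le C\Delta^{-1/3}\le CN^{1/3}. \tag{5.3}$$

Consequently

$$|L|\le CN,\qquad\Lambda\le CN^{1/3},\qquad E_xL^2+E_yL^2\le CN^{4/3},\qquad EL^2\le\Delta^{-1}\|K\|_2^2\|f\|_2^2\le CN. \tag{5.4}$$

Let $Q=\{f^2w\le N^{3/4}\}$. By (5.3),

$$|b|w^{1/2}\le CN^{3/8}\ \text{ on }Q,\qquad b^2w=f^2w\,\big(1+O(N^{-1/24})\big)\ \text{ on }Q^c. \tag{5.5}$$

Since $nB\le N$, the second relation gives $nE[Y;Y>N^{3/4}]\le2N$ for large $n$. Letting $N$ decrease to its infimum gives

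$$nE[Y;Y>m_n^{3/4}]\le2m_n. \tag{5.6}$$

The deterministic bounds (5.3)–(5.6) do not require $\mathcal H_n$ to be finite.

The observations in $Q$ are treated by (4.2) and (4.3), with weight $w1_Q$ and $\beta=b$. The table lists the functions which occur. Its third column bounds $\sup(E_J\phi^2)^{1/2}$, up to constants, for $|J|=0,1,\dots,q$ in turn. Its last column follows from the third and $N\le Cn$.

| $\phi$ | Order of coefficient | Bounds for successive sizes of $J$ | Bound for coefficient times $\lvert\phi\rvert_*$ |
|---|---|---|---|
| $g_1,\ g_2$ | $n^{-1}$ | $N^{4/3},\ N^{4/3}$ | $N^{5/6}$ |
| $g$ | $n^{-2}$ | $N^2,\ N^{5/3},\ N^{3/2}$ | $N^{1/2}$ |
| $t_0$ | $n^{-1}$ | $N^{4/3},\ N,\ N^{5/6}$ | $N^{5/6}$ |
| $t$ | $n^{-2}$ | $N^2,\ N^{5/3},\ N^{4/3},\ N^{7/6}$ | $N^{2/3}$ |
| $u_0$ | $1$ | $N^{17/24},\ n^{-1/2}N^{5/6}$ | $N^{5/6}$ |
| $u$ | $n^{-1}$ | $N^{11/8},\ N^{25/24},\ N^{7/8}$ | $N^{7/8}$ |
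| $w1_Qb^2$ | $1$ | $N^{3/4},\ n^{-1/2}N^{7/8}$ | $N^{7/8}$ |

For $t_0$ and $u_0$, the entries with $J\ne\emptyset$ come from (4.4), (5.4) and $B\le N/n$. The first entry for $t_0$ comes from the Cauchy–Schwarz inequality. For $t$ with $|J|\ge2$, integrate $y$ or $z$ first. The last entry for $w1_Qb^2$ uses $E(w1_Qb^2)^2\le CN^{3/4}B$. All other entries are direct products of the bounds in (5.4) and (5.5).

By (5.2), the sum $\sum_{X_j\in Q}w(X_j)(\xi_j+b(X_j))^2$ is thus within $o(N)$ of its expectation, which is

$$(1-n^{-1})\int_Q(E_yL^2)\,v+n\int_Qb^2v .$$

Now $\int(E_yL^2)v=nV$. Since $Q^c\subset\{f^2>cm_n^{3/4}\}$,

$$\int_{Q^c}(E_yL^2)\,v\le C\Delta^{-1}\|(K^2)_H*f\|_2\,\|f1_{Q^c}\|_2=o(N).$$

Using (5.5) for the bias on $Q^c$, one obtains

$$\sum_{X_j\in Q}w(X_j)\big(\xi_j+b(X_j)\big)^2=N-nE[Y;Y>N^{3/4}]+o(N). \tag{5.7}$$

Next consider the observations outside $Q$. Apply the moment inequality with $q=1$, conditionally on $X_j$, and take a union bound over $j$ and $H$. This gives

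$$\max_j|\xi_j|\le C(\log n)^3n^{-1}\big(N+n^{1/2}N^{2/3}\big)\le C(\log n)^3N^{1/6}\le CN^{1/3}.$$

Together with (5.3), this implies

$$\sum_{X_j\notin Q}w(X_j)\big(\xi_j+b(X_j)\big)^2=\big(1+O(N^{-1/24})\big)\sum_jY_j1\{Y_j>N^{3/4}\}. \tag{5.8}$$

The variable $Y1\{m_n^{3/4}<Y\le N^{3/4}\}$ is at most $N^{3/4}$, and by (5.6) its mean is at most $2N/n$. It therefore obeys the bounds in the last row of the table, and so $R_n(N^{3/4})=R_n+o(N)$. Adding (5.7) and (5.8) gives

$$n\|\xi+b\|_e^2=N+R_n+o(N+|R_n|).$$

Finally, $n\|\sigma\|_e^2\le Cn(n\Delta)^{-2}\le CN/(n\Delta)=o(N)$. By (3.3) and the triangle inequality, (5.1) holds. The same argument proves (5.1), with the same $R_n$, on any polynomially large subset of a general $\mathcal H_n$.

Now assume (K.3), and put $\eta=n^{-3/\alpha}$. For large $n$, $\|H^{-1}\|\le\|H\|^{d-1}/\Delta\le n^d$ on $\mathcal H_n$. Choose an $\eta n^{-d}$-net of polynomial size inside $\mathcal H_n$. Each $H\in\mathcal H_n$ then has a net point $H_0$ with $\|H^{-1}H_0-I\|\le\eta$. Write $\Delta_0,M_0,N_0$ for the quantities belonging to $H_0$.

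With $A=H^{-1}H_0$, one has $K_H(x)=|\det A|\,\Delta_0^{-1}K(AH_0^{-1}x)$. Therefore

$$|K_H-K_{H_0}|\le G_{H_0},\qquad\text{where }G=2\min(\Omega_\eta,\,2\sup|K|)+C\eta|K|.$$

Here $G\le C$ and $\int G\le Cn^{-3}$. As in (5.3) and (5.4),

$$G_{H_0}*f\le Cn^{-1},\qquad EG_{H_0}(X_1-X_2)^2\le Cn^{-2}. \tag{5.9}$$

By Minkowski's inequality, the second bound gives $|M(H)^{1/2}-M_0^{1/2}|\le C/n$. Hence $N(H)=N_0(1+o(1))$.

Let $\xi^G$ be formed like $\xi$, with $G_{H_0}$ in place of $K_H$. The first bound in (5.9) gives

$$|\hat f_H(X_j)-\hat f_{H_0}(X_j)|\le|\xi_j^G|+\frac Cn+\frac C{n\Delta_0}.$$

The first four rows of the table use only that the kernel is bounded in $L^1$ and in supremum norm, and that the weight is bounded. They therefore apply to $G$ and $w$, and together with (5.9) they give $n\|\xi^G\|_e^2=o(N_0)$. Thus $n\|\hat f_H-\hat f_{H_0}\|_e^2=o(N_0)$, and (5.1) passes from the net to all of $\mathcal H_n$.

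Divide (5.1) by $N(H)$ and take the supremum over $H$:

$$(1-\varepsilon_n)\frac{|R_n|}{m_n}-\varepsilon_n\le D_n\le(1+\varepsilon_n)\frac{|R_n|}{m_n}+\varepsilon_n .$$

By the Borel–Cantelli lemma this holds for all large $n$, almost surely. So $D_n\to0$ if and only if $R_n/m_n\to0$, in either mode of convergence. Part (a) now follows from (5.6) and Lemma 1, applied to $\zeta=Y1\{Y>m_n^{3/4}\}/m_n$. In case (i) of part (b), $R_n=0$ for large $n$.

For case (ii), let $I_l=\{n:2^{l-1}<n\le2^l\}$, $\mu_l=\min_{n\in I_l}m_n$ and $y_l=2^{l\gamma}$. Then $y_l\le C\mu_l$, and by (5.6), for large $l$,

$$2^lE[Y;Y>\mu_l^{3/4}]\le4\mu_l .$$

For $n\in I_l$, the difference $R_n(\mu_l^{3/4})-R_n$ is the centered sum of nonnegative terms bounded by $m_n^{3/4}$, with total mean at most $4m_n$. By (5.2) it is $o(m_n)$ almost surely. It is therefore enough to prove

$$\max_{n\le2^l}|R_n(\mu_l^{3/4})|/\mu_l\to0\quad\text{almost surely.} \tag{5.10}$$

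Since $EY^{1/\gamma}<\infty$, the series $\sum_l2^lP(Y>y_l)$ converges. So almost surely $\max_{j\le2^l}Y_j\le y_l$ for large $l$. Also

$$2^lE[Y;Y>y_l]\le y_l\,E[Y^{1/\gamma};Y>y_l]=o(\mu_l).$$

Thus (5.10) reduces to the corresponding statement for the centered partial sums of

$$W_j=\mu_l^{-1}Y_j1\{\mu_l^{3/4}<Y_j\le y_l\}.$$

These variables satisfy $0\le W_j\le C$ and $2^lEW_1\le4$. Fix $r>\max(2,1/\gamma)$ and put $\delta_l=2^ly_l^{-r}E[Y^r;Y\le y_l]$. Summing a geometric series under the expectation gives $\sum_l\delta_l\le CEY^{1/\gamma}<\infty$. Moreover $2^lEW_1^r\le C\delta_l$, and by Hölder's inequality

$$2^lEW_1^2\le(2^lEW_1)^{(r-2)/(r-1)}(2^lEW_1^r)^{1/(r-1)}\le C\delta_l^{1/(r-1)}.$$

The inequalities of Doob and Rosenthal, with exponent $2r-2\ge r$, now give

$$E\max_{n\le2^l}\Big|\sum_{j\le n}(W_j-EW_j)\Big|^{2r-2}\le C\big[(2^lEW_1^2)^{r-1}+2^lEW_1^{2r-2}\big]\le C\delta_l .$$

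These bounds are summable, which proves (5.10).

For case (iii), let $\gamma$ be the limit, and take $0<\gamma_1<\gamma<\gamma_2<1$. For large $n$ one has $n^{\gamma_1}\le m_n\le n^{\gamma_2}$, so (5.6) gives

$$E[Y;Y>n^{3\gamma_2/4}]\le2n^{\gamma_2-1}.$$

Hence $E[Y;Y>y]=O(y^{-\theta})$ with $\theta=\frac43(\gamma_2^{-1}-1)$, and $Y$ has finite moments of all positive orders below $1+\theta$. Because $\gamma<1$, one has $1+\theta>1/\gamma_1$ when $\gamma_1$ and $\gamma_2$ are close enough to $\gamma$. Case (ii) then applies with $\gamma_1$. ∎

## 6. Proof of Theorem 3

Put $\gamma=d/(d+2k)$, so that $3+4k/d=1+2/\gamma$.

Part (a) needs a lower bound on the bias which holds for every density in $L^3$. Stone [9] used Fourier transforms for this purpose in the unweighted case. Here the weight $f$ is removed by the Cauchy–Schwarz inequality, after which Plancherel's theorem applies:

$$B^{1/2}\ge c\Big(\int b^2f\Big)^{1/2}\ge c\Big|\int bf\Big|=c(2\pi)^{-d}\int\big(1-\tilde K(H^Tt)\big)|\tilde f(t)|^2dt .$$

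By the singular value decomposition, there is a unit vector $e$ with $|H^Tt|\ge\|H\|\,|e\cdot t|$ for all $t$. By (K.4), the last integral is at least

$$c\min(1,\|H\|^k)\int\min(1,|e\cdot t|^k)\,|\tilde f(t)|^2dt .$$

The integral here is a positive continuous function of $e$ on the unit sphere. Therefore

$$B\ge c\min(1,\|H\|^{2k})\quad\text{for all }H. \tag{6.1}$$

By (3.2) there is an $h_0\in(0,1)$ such that $nV\ge c/\Delta$ whenever $\|H\|\le h_0$. For such $H$, (6.1) and $\Delta\le\|H\|^d$ give

$$N\ge c\big(n\|H\|^{2k}+\Delta^{-1}\big)\ge c\max(n^\gamma,\Delta^{-1}).$$

If $\|H\|>h_0$, then $N\ge cn$, and the same bound holds once $\Delta\ge1/n$. Thus (H.1) and (H.2) hold, with $m_n\ge cn^\gamma$. Finally, $f\in L^1\cap L^{1+2/\gamma}\subset L^3$ and $EY^{1/\gamma}\le C\int f^{1+2/\gamma}<\infty$. Case (ii) of Theorem 2(b) proves part (a).

For part (b) it may be assumed that $p\ge3$. Since $p<1+2/\gamma$, there is a number $a$ with

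$$\gamma/2<a<1/(p-1)\le1/2 .$$

Let $\varphi$ be an infinitely differentiable probability density supported in the unit ball, and let $e$ be a unit vector. For integers $n_1\ge4$ and $n_l\ge2n_{l-1}$, to be chosen below, define

$$f_l(x)=n_l^a\,\varphi\big(n_l^{(1+a)/d}(x-3le)\big)\quad(l\ge1),\qquad f_0=\Big(1-\sum_{l\ge1}n_l^{-1}\Big)\varphi,\qquad f=\sum_{l\ge0}f_l .$$

The supports are disjoint, and the sum is locally finite. For $l\ge1$,

$$\int f_l=n_l^{-1},\qquad\int f_l^p=n_l^{a(p-1)-1}\int\varphi^p.$$

So $f$ is an infinitely differentiable density in $L^p\cap L^3$.

Let $F_l=f_0+\dots+f_{l-1}$ and $H=hI$. By (K.4) and Fourier inversion,

$$\sup|K_H*F_l-F_l|\le\Gamma_lh^k,\qquad\Gamma_l=C\int|t|^k\Big(|\tilde\varphi(t)|+\sum_{1\le i<l}|\tilde f_i(t)|\Big)dt .$$

The number $\Gamma_l$ depends only on $n_1,\dots,n_{l-1}$. Choose $n_l$ inductively so that $\Gamma_l\le n_l^{a-\gamma/2}$.

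Now take $n=n_l$ and $h=n^{-1/(d+2k)}$, so that $h^k=n^{(\gamma-1)/2}$ and $\Delta=n^{-\gamma}$. Write

$$b=(K_H*F_l-F_l)+K_H*(f-F_l)-(f-F_l).$$

The first term is bounded by $n^{a-1/2}$. Since $\int(f-F_l)\le2/n$, the second is bounded by $Cn^{\gamma-1}\le Cn^{a-1/2}$. For the third,

$$\int(f-F_l)^2f=\sum_{i\ge l}\int f_i^3\le Cn^{2a-1}.$$

Hence $B\le Cn^{2a-1}$. Also $V\le Cn^{\gamma-1}\le Cn^{2a-1}$, and so $N\le Cn^{2a}$.

On the other hand, the event $\{f_l(X)\ge\frac12n^a\max\varphi\}$ has probability $c/n$, and $Y\ge cn^{2a}$ on it. For a sufficiently small fixed $\varepsilon>0$, therefore,

$$nE[Y;Y>\varepsilon N]\ge cn^{2a}\ge cN\qquad\text{for all }n=n_l .$$

The one-point sets $\mathcal H_n=\{n^{-1/(d+2k)}I\}$ satisfy (H.1) and (H.2), with $m_n=N$, but they violate (2.2). By Theorem 2(a), (1.1) does not hold in probability. ∎

## References

[1] de la Peña, V. H., and Montgomery-Smith, S. J. (1995). Decoupling inequalities for the tail probabilities of multivariate U-statistics. *Ann. Probab.* **23** 806–816.

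[2] Giné, E., Latała, R., and Zinn, J. (2000). Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II*, 13–38. Birkhäuser, Boston. arXiv:math/0003228.

[3] Gnedenko, B. V., and Kolmogorov, A. N. (1954). *Limit Distributions for Sums of Independent Random Variables.* Addison-Wesley, Cambridge, Mass.

[4] Hall, P. (1982). Limit theorems for stochastic measures of the accuracy of density estimators. *Stochastic Process. Appl.* **13** 11–25.

[5] Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.* **14** 1–16.

[6] Kim, T. Y., and Cox, D. D. (1995). Asymptotic behaviors of some measures of accuracy in nonparametric curve estimation with dependent observations. *J. Multivariate Anal.* **53** 67–93.

[7] Marron, J. S. (1986). Convergence properties of an empirical error criterion for multivariate density estimation. *J. Multivariate Anal.* **19** 1–13.

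[8] Marron, J. S., and Härdle, W. (1986). Random approximations to some measures of accuracy in nonparametric curve estimation. *J. Multivariate Anal.* **20** 91–113.

[9] Stone, C. J. (1984). An asymptotically optimal window selection rule for kernel density estimates. *Ann. Statist.* **12** 1285–1297.

[10] Vieu, P. (1991). Quadratic errors for nonparametric estimates under dependence. *J. Multivariate Anal.* **39** 324–347.

[11] Wegman, E. J. (1972). Nonparametric probability density estimation. II. A comparison of density estimation methods. *J. Statist. Comput. Simulation* **1** 225–245.
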